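# Submodular MAP Inference Has No Small Integer Linear Reduction to MWSS on Perfect Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a family of binary models on 6n variables, with submodular costs of arity at most six, which the basic LP relaxation solves exactly with O(n²) variables and constraints. Suppose that one perfect graph solves this family by maximum weight stable set (MWSS), with node weights that are integer linear combinations of the model's weights. We prove that the graph has $2^{\Omega(n^{1/18})}$ nodes. It need not be built from gadgets and may use any auxiliary nodes. For encodings from which the configuration can be read off linearly, similar bounds hold with arbitrary real coefficients in two cases: when each node depends on few variables, and when the target is a totally unimodular program. For rank functions of binary matroids we obtain a complete dichotomy under integer linear reductions.

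## 1 Motivation: *higher-order submodular models*

MAP inference asks for a configuration that minimizes a sum of local costs. Jebara (2009) proposed solving it as an MWSS problem on a derived graph, the *nand Markov random field* (NMRF). This takes polynomial time when the graph is perfect.

- The approach unifies acyclic models, bipartite matching and attractive binary pairwise models.
- Weller (2015) determined the signed topologies of binary pairwise models on which it succeeds, allowing all reparameterizations.
- Weller and Jebara (2013) showed that submodular costs of arity three give bipartite NMRFs on every topology, and that this fails at arity four. They left open whether general perfect graphs do better.

Submodular costs of any fixed arity are solved by the basic LP relaxation (see Kolmogorov et al., 2015). We ask whether perfect graphs can match this, even if the NMRF is replaced by a different construction altogether.

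Let T be a set of size r, and identify its subsets with vectors in $\{0,1\}^T$. Throughout, $\varphi:2^T\to\mathbb Z_{\ge0}$ is submodular with $\varphi(\emptyset)=0$. The family $\mathcal M_n(\varphi)$ has variables $V=[n]\times T$, split into n *scopes* $x_1,\dots,x_n\in\{0,1\}^T$. Its costs $\varphi_a$ are:

- $\varphi(x_j)$ for each scope j;
- the attractive cost $x_u(1-x_v)$ for all distinct $u,v\in V$, which we call the *wire* $u\to v$;
- the unary costs $x_u$ and $1-x_u$ for each $u\in V$.

Each weight vector $\theta\ge0$ gives a submodular model, with energy $\sum_a\theta_a\varphi_a(x)$.

## 2 Overview of the method

The family has a small LP, so lower bounds on LP size do not apply to it directly. We apply them to a part of the supposed reduction.

- Write the cost of each scope as a weighted sum of slacks. In a perfect graph, every slack of a stable set is 0 or 1.
- On many scopes, permit only the slacks used by a few cheap settings. This keeps all combinations of those settings, but excludes an expensive setting obtained from them by unions and intersections.
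- Use the wires to show that any integral polytope with these two properties needs a large LP.
- Compare with the quasi-polynomial LP that every perfect graph has.

## 3 Background: reductions and encodings

Let $\mathrm{STAB}(G)$ be the convex hull of the stable sets of G. We allow optimization over any face of it, since one can delete nodes and use large weights to force given cliques to be met.

A *linear reduction* of $\mathcal M_n(\varphi)$ to G consists of a face Q of $\mathrm{STAB}(G)$ and affine functions $f_a$ such that

$$\min_x\sum_a\theta_a\varphi_a(x)=\min_{y\in Q}\sum_a\theta_af_a(y)\qquad\text{for all }\theta\ge0. \tag{1}$$

The right side is an MWSS problem whose node weights are linear in θ. The reduction is *integer* if the coefficients of y in every $f_a$ are integers, of any magnitude. The graph is the same for all θ. Some such condition is necessary, since a reduction could otherwise solve the model first.

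To treat other coefficients and other targets, we use the following notion.

**Definition.** An *encoding* consists of an integral polytope Q, whose integer points we call *solutions*, together with:

- an affine map $y\mapsto x(y)$ with integer coefficients, sending solutions into $\{0,1\}^V$;
- for each non-unary cost, a real affine function $f_a$ with $f_a(y)\ge\varphi_a(x(y))$ for all solutions y;
- for each configuration x, a solution $y^x$, its *lift*, with $x(y^x)=x$ and $f_a(y^x)=\varphi_a(x)$ for all a.

We write $f_j$ for the function of scope j, and $f_{uv}$ for that of the wire $u\to v$. For $\gamma\ge1$, a *γ-encoding* relaxes the last condition on scopes to $f_j(y^x)\le\gamma\varphi(x_j)$. Wires remain exact.

An encoding is *perfect of size N* if Q is a face of $\mathrm{STAB}(G)$ for a perfect graph G with N nodes. It has

- *precision* W if every $f_j$ takes values in $\frac1W\mathbb Z$ on solutions;
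- *locality* d if every coordinate of $y^x$ depends on at most d variables of x.

Here W and d are positive integers. Fixed rational gadgets have constant precision. NMRF nodes for clusters of at most d model variables have locality d, however the weights are reparameterized.

An encoding is *totally unimodular (TU) of size N* if $Q=\{y\in\mathbb R^N:Ay=b,\ y\ge0\}$, where A is totally unimodular and b is integral. After adding slack variables and large bounds, this includes minimum cut, bipartite MWSS, assignment, and minimum cost flow with arbitrary integer capacities.

**Lemma 1.** *An integer linear reduction to a perfect graph with N nodes yields a perfect encoding of size N and precision 1.*

*Proof.* By (1), the vectors $(\varphi_a(x))_a$ and the vectors $(f_a(y))_a$ generate the same polyhedron after taking convex hulls and adding the nonnegative orthant.

Each $(\varphi_a(x))_a$ is a vertex of this polyhedron: put very large weight on the unary costs that vanish at x, and weight 1 on the other costs. Hence it equals $(f_a(y^x))_a$ for some vertex $y^x$ of Q. In particular, the constant terms of the $f_a$ are integers.

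For each variable u, the two functions representing $x_u$ and $1-x_u$ are nonnegative on Q and sum to at least 1. Pass to the face on which all these sums equal 1. It contains every $y^x$. On its vertices the first function has value 0 or 1, and we take it as $x_u(y)$.

For such a vertex y, the vector $(f_a(y))_a$ dominates a convex combination of vectors $(\varphi_a(x'))_a$. The unary coordinates force every $x'$ in this combination to equal $x(y)$. ∎

## 4 Summary of results

Let T be the six edges of $K_4$, and let

$$\varphi_{K_4}(S)=4-(\text{number of components of the spanning subgraph with edge set }S).$$

This is the rank function of the graphic matroid $M(K_4)$, so it is submodular.

**Theorem 2 (main result).** *Every integer linear reduction of $\mathcal M_n(\varphi_{K_4})$ to a perfect graph needs $2^{\Omega(n^{1/18})}$ nodes. Moreover, an encoding of this family of size N satisfies:*

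1. *$n=O(W^2\log^{18}N)$ if it is perfect with precision W;*
2. *$n=O(d^2\log^{16}N)$ if it is perfect with locality d, for arbitrary real $f_a$;*
3. *$n=O(\log^{10}N)$ if it is TU, for arbitrary real $f_a$.*

Thus a perfect encoding of polynomial size would need both precision and locality at least $n^{1/2-o(1)}$. We do not rule out such encodings.

Section 10 shows that $M(K_4)$ is the only obstacle among binary matroids. It also shows that, for suitable φ, superpolynomial bounds survive any constant factor γ.

The closest earlier work is as follows.

- Živný et al. (2009) showed that some submodular costs of arity four have no graph cut gadget. Their result, like that of Weller and Jebara (2013), concerns replacing each cost separately. Our bounds allow the reduction to treat the whole model at once.
- Abrishami et al. (2021) used submodular minimization to solve MWSS on a class of perfect graphs. We study the converse direction.
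- Fiorini and Pashkovich (2015) proved exponential lower bounds for uncapacitated flow formulations of matching and traveling salesman polytopes. Part 3 allows capacities and all TU matrices.

## 5 Obstructions

**Definition.** A *γ-obstruction* for φ consists of an integer linear function $\mu\le\varphi$, a set $\emptyset\ne B\subsetneq T$, and sets $S_1,\dots,S_q\subseteq T$ such that, with $s=\varphi-\mu$:

- for every $u\in B$ and $v\notin B$, some $S_c$ contains u and not v;
- $s(B)>\Lambda:=\sum_{c}\bigl(\gamma\varphi(S_c)-\mu(S_c)\bigr)$.

All terms in Λ are nonnegative. The $S_c$ are not all equal, since otherwise they would equal B and the inequality would fail.

The first condition makes B a union of intersections of the $S_c$, a representation also used by Devanur et al. (2013). If s is a directed cut function, the second condition then fails, because every arc leaving B leaves some $S_c$. Rank functions can satisfy both, as in the rank method of Razborov (1990).

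**Example: $K_4$.** Take the path $P=\{12,23,34\}$, let $\mu(S)=|S\cap P|$, and let $B=\{13,14,24\}$. Then $\mu\le\varphi_{K_4}$ because P is a forest, and $s(B)=3$ because B is a spanning tree. For the $S_c$, take the four triangles.

| $S_c$ | $s(S_c)$ | pairs in $B\times P$ separated |
|---|---|---|
| {12, 23, 13} | 0 | (13, 34) |
| {23, 34, 24} | 0 | (24, 12) |
| {12, 14, 24} | 1 | {14, 24} × {23, 34} |
| {13, 14, 34} | 1 | {13, 14} × {12, 23} |

All nine pairs are separated and $3>2$, so this is a 1-obstruction.

By this example and Lemma 1, Theorem 2 is a case of the following theorem, with $r=6$.

**Theorem 3.** *Suppose that φ has arity r and has a γ-obstruction. A γ-encoding of $\mathcal M_n(\varphi)$ of size N satisfies:*

1. *$n=O(W^2\log^{4r-6}N)$ if it is perfect with precision W;*
2. *$n=O(d^2\log^{4r-8}N)$ if it is perfect with locality d;*
3. *$n=O(\log^{2r-2}N)$ if it is TU.*

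*The implied constants depend only on φ, γ and the obstruction.*

## 6 Earlier results

The *extension complexity* $\mathrm{xc}(Q)$ is the least number of inequalities in an LP that projects onto Q. It does not increase on taking faces or affine images. We use four known facts.

- **(F1)** If G is perfect, then $\mathrm{STAB}(G)$ is defined by nonnegativity of the *slacks* $y_v$, for nodes v, and $1-\sum_{v\in C}y_v$, for cliques C (Chvátal, 1975). On a stable set, each slack is 0 or 1.
- **(F2)** If G is perfect with N nodes, then $\mathrm{xc}(\mathrm{STAB}(G))\le2^{O(\log^2N)}$ (Yannakakis, 1991).
- **(F3)** The correlation polytope $\mathrm{COR}_m=\mathrm{conv}\{bb^{\mathsf T}:b\in\{0,1\}^m\}$ has extension complexity at least $1.5^m$ (Kaibel and Weltge, 2015, improving Fiorini et al., 2015).
- **(F4)** A TU system with integer right side and integer variable bounds defines an integral polyhedron (see Schrijver, 1986, Chapter 19).

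For Sections 7–9, fix an obstruction and an encoding as in Theorem 3. Since Q maps affinely onto $[0,1]^V$, we have $N\ge rn$. For $z\in[q]^n$, write $y^z$ for the lift of $(S_{z_1},\dots,S_{z_n})$. Logarithms are to base 2.

## 7 Reparameterizing costs as slacks

*Idea:* replace the cost of each scope by a nonnegative combination of integer-valued slacks, without making any coefficient too small.

For a TU encoding, the *slacks* are the coordinates of y, and we put $W=1$.

**Lemma 4.** *For each scope j there is a* charge *$w_j=\sum_t\lambda_{jt}\sigma_{jt}$, formed from at most N slacks $\sigma_{jt}$ with coefficients $\lambda_{jt}>0$, such that:*

- *(a) $w_j(y)\ge s(B)$ for every solution y with $x_j(y)=B$;*
- *(b) $\sum_c\mathbb E[\,w_j(y^z)\mid z_j=c\,]\le\Lambda$, where z is uniform on $[q]^n$;*
- *(c) in cases 1 and 3 of Theorem 3, every $\lambda_{jt}\ge1/W$.*

*Proof.* Put $f(y)=f_j(y)-\mu(x_j(y))$. On solutions, $f(y)\ge s(x_j(y))\ge0$. Also $f(y^0)=0$, where $y^0$ is the lift of the zero configuration. The function f itself satisfies (a) and (b).

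*Perfect encodings.* We write f in the required form by the greedy argument familiar from compressed polytopes (see Sullivant, 2006).

If f is not identically zero on Q, its zero set is a nonempty proper face. By (F1), some slack σ vanishes on that face but not on all of Q. Let $\lambda>0$ be the minimum of f over the vertices of Q with $\sigma=1$. Then $f-\lambda\sigma$ is nonnegative on Q, and its zero face has larger dimension.

After at most N repetitions the remainder is zero. If the values of f on vertices lie in $\frac1W\mathbb Z$, then so do λ and the values of $f-\lambda\sigma$. This gives (c).

*TU encodings.* Run the greedy algorithm of Edmonds (1970) on the submodular function s, in an order that lists B first. It gives an integer linear function $\nu\le s$ with $\nu(B)=s(B)$. Write $\nu(x_j(y))=g\cdot(y-y^0)$, where g is an integer vector.

Both f and $f-\nu(x_j(\cdot))$ attain their minimum 0 over Q at $y^0$. LP duality for these two functions gives a solution of

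$$\lambda-\lambda'+A^{\mathsf T}\xi=g,\qquad\lambda,\lambda'\ge0,\qquad\lambda_t=\lambda'_t=0\ \text{ whenever }y^0_t>0, \tag{2}$$

in which $\lambda\cdot y=f(y)$ on Q.

Let $\bar y$ be the average of the $y^z$, and minimize $\lambda\cdot\bar y$ subject to (2). The objective is nonnegative, so by (F4) there is an integer optimum. For it, $\lambda\cdot\bar y\le f(\bar y)$.

Set $w_j(y)=\lambda\cdot y$, omitting zero terms. Then (c) holds. The sum in (b) equals $q\,w_j(\bar y)\le qf(\bar y)\le\Lambda$. Finally, for $y\in Q$,

$$\lambda\cdot y\ \ge\ (\lambda-\lambda')\cdot(y-y^0)=g\cdot(y-y^0)=\nu(x_j(y)),$$

which gives (a). ∎

## 8 Pruning to a trap

**Definition.** A *trap* is an integral polytope $Q'\subseteq Q$ and a set $J\subseteq[n]$ such that:

- **(T1)** no solution in $Q'$ has $x_j=B$ for any $j\in J$;
- **(T2)** every element of $[q]^J$ extends to some $z\in[q]^n$ with $y^z\in Q'$.

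*Idea:* if the slacks $\sigma_{jt}(y^z)$ depended only on $z_j$, we could bound each by its largest value over the q settings. The charge would then be at most $\Lambda<s(B)$. In a global reduction the slacks may depend on all of z, so we must first remove this dependence on many scopes.

The next lemma does so. Its counting step adapts the strong shattering argument of Alon et al. (1997), with an added account of the charges.

**Lemma 5.** *Fix $q\ge2$ and $0\le\Lambda<\Lambda'$. For $z\in[q]^n$ and $j\in[n]$, let $w_j(z)\ge0$, and let $R_j(z)$ be a label from a set of at most M labels, where $M\ge\max(n,2)$. Suppose that $\sum_c\mathbb E[w_j(z)\mid z_j=c]\le\Lambda$ for every j, with z uniform.*

*Then there are a set $J\subseteq[n]$ with $n=O((|J|+1)\log^2M)$, and points $z^{j,c}$ with $z^{j,c}_j=c$ for $j\in J$ and $c\in[q]$, such that:*

- *$\sum_cw_j(z^{j,c})<\Lambda'$ for every $j\in J$;*
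- *every $\zeta\in[q]^J$ extends to some z with $R_j(z)=R_j(z^{j,\zeta_j})$ for all $j\in J$.*

*Proof.* Call a q-tuple of labels *cheap for j* if it equals $(R_j(z^c))_c$ for some points $z^c$ with $z^c_j=c$ and $\sum_cw_j(z^c)<\Lambda'$. A *selection* is a set J with a cheap tuple for each $j\in J$.

A set $Z\subseteq[q]^n$ *realizes* a selection if every $\zeta\in[q]^J$ extends to some $z\in Z$ whose label at each $j\in J$ is entry $\zeta_j$ of the tuple for j. Let $g(Z)$ count the selections realized by Z. The empty selection shows that $g(Z)\ge1$ when Z is nonempty.

*Constants.* Fix $\Lambda<\Lambda_1<\Lambda_2<\Lambda_3<\Lambda'$, and put

$$\pi=\frac{\Lambda_2}{q\Lambda_3},\qquad\kappa=1-\frac{\Lambda_1}{\Lambda_2},\qquad\bar w(Z)=\frac qn\sum_j\mathbb E_Z\,w_j .$$

The subscript Z refers to the uniform distribution on Z. Call j *skewed* if $\Pr_Z(z_j=c)<\pi$ for some c. Since $\pi<1/q$, a skewed coordinate has entropy at most $\log q-\varepsilon$, for a constant $\varepsilon>0$. Put $D=q^n2^{-\varepsilon\kappa n}$.

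*One step.* Suppose that $|Z|>D$ and $\bar w(Z)<\Lambda_1$. By subadditivity of entropy, fewer than κn coordinates are skewed. By Markov's inequality, fewer than $(1-\kappa)n$ have $q\,\mathbb E_Zw_j>\Lambda_2$. Choose j of neither kind. Then

$$\sum_c\mathbb E_Z[w_j\mid z_j=c]\le\mathbb E_Zw_j/\pi\le\Lambda_3 .$$

For each c, draw $z^c$ uniformly from $\{z\in Z:z_j=c\}$. The resulting tuple of labels is cheap with probability at least $1-\Lambda_3/\Lambda'$. Put

$$p_c=\Pr_Z(z_j=c),\qquad Z_c=\{z\in Z:z_j=c,\ R_j(z)=R_j(z^c)\}.$$

We always have $g(Z)\ge\sum_cp_c\,g(Z_c)$. If the tuple is cheap, then

$$g(Z)\ge(1+\pi)\sum_cp_c\,g(Z_c). \tag{3}$$

To see this, note that no selection realized by a set $Z_c$ involves j. A selection realized by some but not all of these sets contributes 1 to the left of (3), and at most $(1+\pi)(1-\pi)\le1$ to the right. A selection realized by all of them contributes $1+\pi\le2$ to the right. It accounts for two selections on the left: itself, and its extension by j and the cheap tuple.

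Take logarithms, use concavity, and average over the $z^c$. This gives

$$\log g(Z)\ge\eta+\mathbb E\log g(Z'),\qquad\eta=(1-\Lambda_3/\Lambda')\log(1+\pi)>0. \tag{4}$$

Here $Z'$ is the class of a uniformly random element of Z, in the partition of Z by $(z_j,R_j(z))$.

*Iteration.* For nonempty Z, define

$$\Psi_\ell(Z)=1-\frac{\bar w(Z)}{\Lambda_1}-\frac{(qM)^\ell D}{|Z|}.$$

We show by induction on ℓ that $\log g(Z)\ge\eta\ell\,\Psi_\ell(Z)$. This is trivial if $\ell=0$ or $\Psi_\ell(Z)\le0$. Otherwise (4) applies.

We have $\mathbb E\,\bar w(Z')=\bar w(Z)$. The partition has at most qM classes, so $\mathbb E[1/|Z'|]\le qM/|Z|$. Hence $\mathbb E\,\Psi_{\ell-1}(Z')\ge\Psi_\ell(Z)$, and

$$\log g(Z)\ge\eta+\eta(\ell-1)\Psi_\ell(Z)\ge\eta\ell\,\Psi_\ell(Z).$$

Now take $Z=[q]^n$ and $\ell=\lfloor\varepsilon\kappa n/(2\log qM)\rfloor$. Then $\Psi_\ell(Z)\ge1-\Lambda/\Lambda_1-2^{-\varepsilon\kappa n/2}$. We may assume that n is large, so $\log g(Z)=\Omega(\ell)$.

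If the largest realized selection has k coordinates, then $g(Z)\le(1+nM^q)^k$. Thus $\ell=O(k\log M)$, and $n=O((k+1)\log^2M)$. ∎

**Proposition 6.** *There is a trap $(Q',J)$ such that:*

- *in case 1, $Q'$ is a face of Q and $n=O((|J|+1)W^2\log^2N)$;*
- *in case 2, $Q'$ is a face of Q and $n=O(|J|\,d^2)$;*
- *in case 3, $\mathrm{xc}(Q')\le2N$ and $n=O((|J|+1)\log^2N)$.*

*Proof. Cases 1 and 3.* If $w_j(y^z)<s(B)$, let $R_j(z)$ be the vector $(\sigma_{jt}(y^z))_t$. Otherwise let it be a dummy label. By Lemma 4(c), each non-dummy label is a nonnegative integer vector with sum less than $Ws(B)$. So $M=(N+1)^{Ws(B)}+1$ labels suffice.

Apply Lemma 5 to the charges $w_j(y^z)$, with $\Lambda'=s(B)$. Let $y^{j,c}$ be the lift for $z^{j,c}$. Its charge is below $s(B)$, so its label is not the dummy. Define

$$Q'=\bigl\{y\in Q:\ \sigma_{jt}(y)\le\max_c\sigma_{jt}(y^{j,c})\ \text{ for all }j\in J\text{ and all }t\bigr\}.$$

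In case 1, each bound is either 0 or the redundant bound 1, so $Q'$ is a face. In case 3, we have added integer upper bounds on coordinates. So $Q'$ is integral by (F4), and needs at most 2N inequalities.

Lemma 5 gives (T2). For $j\in J$, on $Q'$ we have $w_j\le\sum_cw_j(y^{j,c})<s(B)$. So Lemma 4(a) gives (T1).

*Case 2.* First, for any slack σ, the function $x\mapsto\sigma(y^x)$ has a decision tree of depth at most $d^2$. This is a standard argument. The nodes of a clique occur in lifts on disjoint events, so σ or $1-\sigma$ is the indicator of a disjoint union of subcubes, each fixing at most d variables.

Repeatedly query all variables of one subcube that is consistent with the answers so far. Every other consistent subcube conflicts with it on a variable not previously queried, so it loses an unqueried variable. After d rounds the value is determined.

We now use a random restriction, in the spirit of Chan et al. (2016). Choose a constant $\delta\in(0,1]$ with $e^{q\delta}\Lambda<s(B)$, and put $\rho=\delta/d^2$. Independently, leave each coordinate of z free with probability ρ, and otherwise fix it uniformly at random. Let $Q'$ be the smallest face of Q containing $y^z$ for every z in the resulting box.

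Let $m_j$ be the sum of the $\lambda_{jt}$ for which $\sigma_{jt}(y^z)=1$ somewhere in the box. The other slacks of $w_j$ vanish on $Q'$, so $w_j\le m_j$ there.

Condition on j being free. Fix c, t, and a leaf of the tree for $\sigma_{jt}$ that has output 1 and is consistent with $x_j=S_c$. For $i\ne j$, let $p_i$ be the fraction of values of $z_i$ consistent with this leaf.

If some $p_i=0$, the box never reaches the leaf. Otherwise every $p_i\ge1/q$, and all but at most $d^2$ of them equal 1. The probability that the box reaches the leaf with $z_j=c$ is then

$$\prod_{i\ne j}\bigl(\rho+(1-\rho)p_i\bigr)\le(1+q\rho)^{d^2}\prod_{i\ne j}p_i\le e^{q\delta}\prod_{i\ne j}p_i .$$

The last product is the probability that a uniform z with $z_j=c$ reaches the leaf. Sum over leaves, over c, and over t with weights $\lambda_{jt}$. Lemma 4(b) gives $\mathbb E[m_j\mid j\text{ free}]\le e^{q\delta}\Lambda$.

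Let J be the set of free j with $m_j<s(B)$. By Markov's inequality, $\mathbb E|J|=\Omega(\rho n)$. Fix an outcome with $|J|\ge\mathbb E|J|$. Then (T1) follows from Lemma 4(a), and (T2) holds because J consists of free coordinates. ∎

## 9 Traps need large linear programs

*Idea:* forbidding two variables from both being 1 is a nand constraint. Many such constraints can be wired into a hard NMRF. A polytope with a small LP must then miss some stable set of that NMRF. We turn the missing stable set into a new forbidden setting on fewer variables, and repeat.

**Proposition 7.** *Let $(Q',J)$ be a trap, and let $m\ge r$ be an integer with $1.5^m>\mathrm{xc}(Q')$. Then $|J|<3(7m^2)^{r-2}$.*

*Proof.* We use the following graph H, due to Fiorini et al. (2015). For each $i\in[m]$, take two adjacent nodes, representing the values of a bit $b_i$. For each pair $i<i'$, take a clique of four nodes, representing the values of $(b_i,b_{i'})$. Join each of these four to the two single-bit nodes that it contradicts.

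The graph H has $2m^2$ nodes and $L=7m^2-6m$ edges, which we orient arbitrarily. Its maximum stable sets correspond to the vectors $b\in\{0,1\}^m$, and their convex hull projects onto $\mathrm{COR}_m$. Since $m\ge r\ge2$, we have $2m^2+r\le L$.

For a set E of wires, let $Q'[E]$ be the face of $Q'$ on which $f_{uv}=0$ for every wire $u\to v$ in E. Its solutions satisfy $x_u\le x_v$ for these wires. Conversely, it contains every *lift* in $Q'$ that satisfies these inequalities.

A *unit of type* $(\alpha,\beta)$ is a set of variables, a set E of wires among them, and distinct marked variables $u^1,\dots,u^\alpha,v^1,\dots,v^\beta$ in the set. We require it to be *blocked*: no solution in $Q'[E]$ gives all the $u^i$ value 1 and all the $v^i$ value 0.

A *system of size K* consists of K units of one type and 2K *spare* variables, with all the variable sets disjoint, such that the following holds.

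> (∗) Choose any pair $(i,i')\in[\alpha]\times[\beta]$ separately in each unit, and any values for the spare variables. Then some lift in $Q'$ has these spare values, satisfies the wires of all units, and has $u^i=1$ and $v^{i'}=0$ for the chosen pair in each unit.

*Start.* Suppose that $|J|\ge3K$, where $K=L^{r-2}$. Use K scopes in J as units with no wires, marking B as the $u^i$ and $T\setminus B$ as the $v^i$. They are blocked by (T1).

From each of 2K further scopes in J, take as a spare one variable on which the $S_c$ do not all agree. Property (∗) follows from (T2) and the first condition on an obstruction. This system has $\alpha+\beta=r$.

*Step.* We turn a system of size $LK'$ and type $(\alpha,\beta)$, with $\alpha\ge2$, into one of size $K'$ and type $(\alpha-1,\beta)$.

Split the units into $K'$ groups of L. In each group, index the units by the edges e of H. Take a spare variable $p_h$ for each node h of H. For each edge $e=(h,h')$, add the wires

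$$p_h\to u^1_e,\qquad p_{h'}\to u^2_e .$$

Let E contain these wires and those of the group's units. Let Φ be the face of $Q'[E]$ on which, for all e, we have $u^i_e=1$ for $i\ge3$ and $v^i_e=0$ for every i.

For a solution in Φ, the set $\{h:p_h=1\}$ is stable in H, because each unit is blocked. Since Φ is integral, its image under p lies in $\mathrm{STAB}(H)$.

If every maximum stable set were attained, a face of this image would project onto $\mathrm{COR}_m$. That contradicts (F3) and the choice of m. Hence there is a maximum stable set I such that no solution in Φ has $p_h=1$ for all $h\in I$.

Take further spare variables $\bar u^2,\dots,\bar u^\alpha,\bar v^1,\dots,\bar v^\beta$, and add the wires

$$\bar u^2\to p_h\ \ (h\in I),\qquad\bar u^i\to u^i_e\ \ (i\ge3,\text{ all }e),\qquad v^i_e\to\bar v^i\ \ (\text{all }i,e).$$

The new unit contains all the variables and wires of this group, with the barred variables marked. A solution on its face with all $\bar u^i=1$ and all $\bar v^i=0$ would lie in Φ and have $p_h=1$ throughout I. So the new unit is blocked.

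To check (∗), suppose that $\bar u^i$ and $\bar v^{i'}$ are chosen. Set $\bar u^i=1$ and the other $\bar u$ variables to 0. Set $\bar v^{i'}=0$ and the other $\bar v$ variables to 1.

- If $i\ge3$, set every $p_h=0$, and choose $(i,i')$ in every old unit of the group.
- If $i=2$, set $p_h=1$ exactly for $h\in I$. In the old unit $e=(h,h')$, choose $(1,i')$ if $h\in I$, and $(2,i')$ otherwise.

Property (∗) of the old system provides one lift meeting these choices in all groups, with any prescribed values on the unused spares. This lift satisfies the new wires; for $i=2$ we use that I is stable.

Each group uses at most $2m^2+r\le L$ spares. At least $LK'\ge2K'$ remain, so we have the required system.

*Finish.* Exchanging 0 with 1 and reversing wires gives the same step from $(\alpha,\beta)$ to $(\alpha,\beta-1)$ when $\beta\ge2$. After $r-2$ steps we have one unit of type (1,1). By (∗), some lift on its face has $u^1=1$ and $v^1=0$. This contradicts the unit being blocked. ∎

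**Proof of Theorem 3.** Take the trap from Proposition 6. In cases 1 and 2, (F2) allows $m=O(\log^2N)$ in Proposition 7, so $|J|=O(\log^{4r-8}N)$. In case 3 we may take $m=O(\log N)$, so $|J|=O(\log^{2r-4}N)$. Substituting into Proposition 6 gives the three bounds. ∎

## 10 Examples: application to rank functions

**Corollary 8.** *Let φ be the rank function of a fixed binary matroid on r elements.*

- *If the matroid has no $M(K_4)$ minor, then $\mathcal M_n(\varphi)$ has an integer linear reduction to a bipartite graph with $O(n^2)$ nodes.*
- *Otherwise, every integer linear reduction to a perfect graph needs $2^{\Omega(n^{1/(4r-6)})}$ nodes.*

*Proof.* A binary matroid without an $M(K_4)$ minor is a gammoid (see Oxley, 2011). By Menger's theorem and the usual splitting of vertices, its rank function is a minimum cut function. That is, $\varphi(x_j)$ is the minimum, over auxiliary binary variables, of a nonnegative integer combination of wires and unary costs.

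For each original or auxiliary variable u, take adjacent nodes $u^0$ and $u^1$, and require one of them to be selected. For each wire $u\to v$, add a node e adjacent to $u^0$ and $v^0$. Represent the wire by $y_{u^1}-y_e$. This is at least $x_u(1-x_v)$, with equality when e is selected whenever possible. So (1) holds. The graph is bipartite, with the nodes $u^0$ on one side.

Now suppose that $M(K_4)$ is obtained by contracting an independent set C and deleting other elements. Use the example in Section 5, with C added to P, to B and to every $S_c$.

The set $P\cup C$ is independent, so $\mu\le\varphi$. The values of s on the five sets are unchanged. Every edge of $K_4$ lies in some triangle and is avoided by another, so pairs involving contracted or deleted elements are also separated. This is a 1-obstruction, and Lemma 1 and Theorem 3 apply. ∎

**Corollary 9.** *For every $\gamma\ge1$ there is a submodular φ of arity $O(\gamma\log(2\gamma))$ for which the three bounds of Theorem 3 hold for γ-encodings.*

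*Proof.* Choose $k\ge2$ with $k>2\gamma\lceil\log k\rceil$ and $k=O(\gamma\log(2\gamma))$. Let Y be the $k\times k$ rational matrix with zeros on the diagonal and ones elsewhere. It has rank k.

Let T be the disjoint union of its row set B and its column set C, and put

$$\varphi(S)=\operatorname{rank}Y[S\cap B,\ C\setminus S].$$

This equals the rank of the columns of $[\,I_k\mid Y\,]$ indexed by $T\setminus S$, minus $|B\setminus S|$. Hence φ is submodular. Also $\varphi(\emptyset)=0$ and $\varphi(B)=k$. Take $\mu=0$.

A set S separates exactly the row–column pairs in its submatrix. The diagonal is covered by k submatrices of size $1\times1$ and rank 0. For each position in the binary expansion of the indices, and each bit value, take the rows with that value and the columns with the opposite value. These $2\lceil\log k\rceil$ submatrices have rank at most 1 and cover all other entries.

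Thus $\Lambda\le2\gamma\lceil\log k\rceil<k$, and we have a γ-obstruction. ∎

## 11 Conclusion

- Under integer linear reductions, MWSS on perfect graphs of polynomial size does not capture submodular MAP inference, although the basic LP relaxation does.
- One cost of arity six suffices, together with unary and attractive pairwise costs.
- For TU encodings, including graph cuts and flows, the lower bound needs no restriction on precision or locality.
- Among binary matroid rank functions, the boundary is exactly the exclusion of $M(K_4)$.
- We leave open general perfect encodings in which both precision and locality are large, and whether the same size bounds hold at arity four or five.
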